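# The wiring diagram of a recurrent network at capacity: reciprocal synapses, hubs and motifs under weight constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical circuits contain more reciprocal connections than chance predicts, and simulations suggest that this is a signature of optimal memory storage. Theories of learning under sign or distribution constraints describe one neuron at a time. We determine the joint law of the synapses among any fixed number of neurons in a large recurrent network that stores random binary patterns at capacity. We treat prescribed weight distributions that satisfy an explicit stability condition, which includes lognormals whose logarithm has standard deviation at most one. Every network that reaches capacity has the same limiting law: the optimal transport image of a Gaussian array with two explicit correlations. One couples reciprocal synapses and is always positive. The other couples the synapses leaving a common neuron, and is positive exactly when some cell type has nonzero mean weight. We prove the same law for maximum-margin excitatory networks with a fixed total weight per neuron and a diverging cap on single synapses. At coding level 1/2 and the connection probability 0.116 measured in rat visual cortex, the formula gives 4.2 times more reciprocal pairs than chance. The measured factor is about 4.

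## I. Introduction

Connectomic data constrain a theory of memory at two levels. The first is the single synapse, which has a fixed sign and a broadly distributed strength, and is often absent. The second is the joint arrangement of synapses. Among layer 5 pyramidal cells, reciprocal pairs are about four times more frequent than in a random network of the same density [1].

The theory of optimal storage accounts for much of the first level. Gardner's calculation [2] was extended to sign constraints, where it predicts silent synapses [3, 4]. Zhong and coauthors [5, 6] then prescribed the whole weight distribution. Their replica calculation expresses the capacity through the Wasserstein distance to the Gaussian, and they list recurrent architectures and further connectomic tests as next steps.

The second level is less well understood. Brunel [7] reported that excitatory networks at capacity have an excess of reciprocal pairs, stronger reciprocal synapses and a broad distribution of out-degrees; see also [8]. These findings rest on simulations and non-rigorous calculations. Gardner, Gutfreund and Yekutieli [9] computed the typical symmetry of strongly diluted networks and treated fully connected ones numerically, and Theumann [10] gave an approximate theory for connected networks. Recent rigorous work on perceptrons, such as [11], concerns a single neuron. We know of no exact formula or proof for multi-neuron statistics under sign or distribution constraints. The difficulty is that the activity of a neuron is both its own target and an input to every other neuron.

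Our contributions are the following.

1. For prescribed weight distributions satisfying the stability condition (4), the weight matrix at capacity is asymptotically unique, and we find its joint law on any fixed number of neurons (Theorem 1).
2. The same law holds for maximum-margin excitatory networks with a fixed synaptic budget and a cap $N^{1/7}$ on single weights (Theorem 2).
3. We deduce formulas for the excess of reciprocal pairs, the other two-edge motifs and the degree distributions (Corollary 3).

The proofs build on Bolthausen's iteration [12], the tree expansions of [13] and the Fourier diagrams of Jones and Pesenti [14]. Matching Gordon's inequality with message passing under a replicon condition is the strategy of Vilucchio et al. [15]. Applying a Gaussian comparison after conditioning on an iteration follows Celentano [16]. The main new step is a calculus of marked trees, in which exchanging two neurons reverses a path.

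Section II states the general result and Section III treats excitatory networks. Section IV evaluates the formulas for measured parameters. All proofs are in the Appendix.

## II. Connectivity at capacity

### II.1 Recurrent learning under weight distribution constraints

There are $N$ neurons and $P$ patterns, with $P/N\to\alpha$. The activities $\xi_i^\mu\in\{\pm1\}$ are independent and equal $+1$ with probability $f\in(0,1)$. Let $x_i^\mu$ be $\xi_i^\mu$ standardized to mean 0 and variance 1. A network consists of weights $J_{ij}$, $j\ne i$, and thresholds $b_i$. Its stabilities are

$$\Delta_i^\mu=\xi_i^\mu\Big(N^{-1/2}\sum_{j\ne i}J_{ij}x_j^\mu-b_i\Big).$$

Pattern $\mu$ is a fixed point with margin $\kappa$ if $\Delta_i^\mu\ge\kappa$ for all $i$. Since thresholds are free, centering the inputs loses no generality.

Each neuron $j$ has one of finitely many types $m(j)$, with limiting fractions $\gamma_m>0$. Synapses from type $m$ must follow a distribution $q_m$. Let $T_m$ be the nondecreasing map that transports $\mathcal N(0,1)$ to $q_m$.

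Below, $z$ is standard normal with distribution function $\Phi$, $m$ has law $\gamma$, and $(\xi,x)$ is one activity. These are independent. We normalize $\mathbb E\,T_m(z)^2=1$ and assume that not every $q_m$ is a point mass.

Fix $\kappa\ge0$. Call neuron $i$ **$\delta$-optimal** if both of the following hold:

- for every type $m$, the empirical distribution of its weights from that type is within $\delta$ of $q_m$ in the Wasserstein distance $W_2$;
- its mean shortfall $P^{-1}\sum_\mu(\kappa-\Delta_i^\mu)_+$ is at most $\delta$.

A network is $\delta$-optimal if all but $\delta N$ of its neurons are. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### II.2 Order parameters

Let $b_*$ minimize $\mathbb E(\kappa-\xi(z-b))_+^2$ over $b$, and let $s^2$ be the minimum. Put

$$Y(h,\xi)=s^{-1}\xi\,\big(\kappa-\xi(h-b_*)\big)_+,\qquad \tau=\mathbb P\big(\xi(z-b_*)<\kappa\big),\tag{1}$$

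$$\omega=\mathbb E[zT_m(z)]=1-\tfrac12\sum_m\gamma_mW_2\big(q_m,\mathcal N(0,1)\big)^2.\tag{2}$$

The capacity predicted in [5, 6] is

$$\alpha=\omega^2/s^2.\tag{3}$$

Our stability (replicon) condition is that the $T_m$ are absolutely continuous and

$$\frac{\tau}{s^2}\,\mathbb E\,T_m'(z)^2\le1.\tag{4}$$

Let $z_t$ be standard normal, jointly Gaussian with $z$ and of correlation $t$ with it. Let $\xi'$ be an independent copy of $\xi$. Define

$$\mathcal Q(t)=\mathbb E[T_m(z)T_m(z_t)],\qquad \mathcal P_0(t)=\mathbb E[Y(z,\xi)Y(z_t,\xi')].$$

By Lemma 1 in the Appendix, there is a unique solution in $[0,1]^2$ of

$$\rho=\mathcal Q(p),\qquad p=\mathcal P_0(\rho).\tag{5}$$

With $u$ a further independent standard normal and $h=\sqrt\rho\,u+\sqrt{1-\rho}\,z$, set

$$B=\mathbb E[xY(h,\xi)\mid u],\qquad D=\mathbb E[\partial_hY(h,\xi)\mid u],$$

$$r=\mathbb E[B^2]+\frac{\mathcal Q'(p)\,\big(\mathbb E[BD]\big)^2}{1-\mathcal Q'(p)\,\mathbb E[D^2]}.\tag{6}$$

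### II.3 The limiting connectome

Let $u_1,u_2,\dots$ be independent standard normals. Independently for each pair $i<j$, let $(z_{ij},z_{ji})$ be standard bivariate normal with correlation $r/(1-p)$. The proof shows that this number lies in $(0,1]$. With independent types $m_j$ of law $\gamma$, define

$$G_{ij}=\sqrt p\,u_j+\sqrt{1-p}\,z_{ij},\qquad J^\infty_{ij}=T_{m_j}(G_{ij}).\tag{7}$$

A *motif statistic* is a bounded continuous function $\varphi$ of the types of $k$ neurons and the weights among them. Write $\varphi(J)$ for its average over all ordered $k$-tuples of distinct neurons of a network. Write $\varphi^\infty$ for its expectation under (7).

**Theorem 1.** *Let $\kappa\ge0$ and assume (3) and (4).*

*(i) There is a network $J^*$ that, for every $\delta>0$, is $\delta$-optimal w.h.p. For every $\kappa'>\kappa$ there is $\delta>0$ such that w.h.p. no network is $\delta$-optimal with $\kappa'$ in place of $\kappa$.*

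*(ii) For every motif statistic $\varphi$ and every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $\delta$-optimal network $J$ satisfies*

$$|\varphi(J)-\varphi^\infty|\le\varepsilon,$$

*and $N^{-1}\sum_j(J_{ij}-J^*_{ij})^2\le\varepsilon$ for all but $\varepsilon N$ neurons $i$.*

*(iii) We always have $r>0$. We have $p>0$ if and only if some $q_m$ has nonzero mean.*

### II.4 Interpretation

Part (i) says that $\kappa$ is the optimal margin. Part (ii) is the main result. It holds for every learning rule that reaches capacity, so the weight histograms, the margin and the coding level determine all motif statistics. A structural constraint that forces a different value of any motif statistic is incompatible with reaching capacity.

In (7), reciprocal fields $G_{ij},G_{ji}$ have correlation $r$. Fields on synapses leaving the same neuron have correlation $p$, and all other pairs are independent. In particular, the synapses arriving at one neuron are independent, so a single-neuron theory sees neither parameter. The variable $u_j$ makes some neurons output hubs, although all neurons of a type obey the same constraints. By (iii), Dale's law forces such hubs to appear.

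For $f=1/2$ and $\kappa=0$, equations (5) and (6) reduce to

$$2p=\mathcal Q(p),\qquad r=\frac1\pi\Big[\sqrt{1-4p^2}+2p\arcsin(2p)+\frac{\mathcal Q'(p)}{2-\mathcal Q'(p)}\Big].\tag{8}$$

Centered Gaussian weights give $p=0$ and $r=2/\pi$.

## III. Excitatory networks with a fixed synaptic budget

We now let learning choose the weight distribution. In the excitatory models of [4, 7], a fixed firing threshold pins the total synaptic weight to leading order. We impose the total directly and leave the threshold free.

For $\theta>0$ put

$$c=\Phi(-\theta),\qquad \nu^2=\mathbb E(z-\theta)_+^2,\qquad T(z)=(z-\theta)_+/\nu .$$

Let $s_0$ be the value of $s$ at $\kappa=0$. For $f=1/2$ we have $2s_0^2=1$.

**Theorem 2.** *Let there be one cell type and let $0<\alpha<1/(2s_0^2)$. There exist $\kappa,\theta>0$ with*

$$s^2/\tau=c/\nu^2,\qquad \alpha=c/\tau.\tag{9}$$

*Let each neuron maximize $\min_\mu\Delta_i^\mu$ over its threshold and its weights, subject to*

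$$0\le J_{ij}\le N^{1/7},\qquad \frac1{N-1}\sum_{j\ne i}J_{ij}=\mathbb E\,T(z).$$

*Then, in probability, all but $o(N)$ neurons have margin $\kappa+o(1)$, and $\varphi(J)\to\varphi^\infty$ for every motif statistic, with $p$ and $r$ computed from $T$ and $\kappa$.*

*Suppose also that each neuron's solution is a vertex of its linear program, as it is whenever the solution is unique. Then the frequency of every finite subgraph of the wiring diagram $\mathbf 1\{J_{ij}>0\}$ converges in probability to its probability under $\mathbf 1\{G_{ij}>\theta\}$.*

The value of the budget only sets the unit of weight. The cap is a technical assumption. The limiting connection probability is $c$. Define

$$\Lambda(t)=1+\frac1{2\pi c^2}\int_0^{\arcsin t}\exp\Big(-\frac{\theta^2}{1+\sin\vartheta}\Big)d\vartheta .$$

**Corollary 3.** *For the vertex solutions of Theorem 2, the following hold as $N\to\infty$.*

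1. *Relative to the chance level $c^2$, reciprocal pairs occur $\Lambda(r)>1$ times as often, and divergent pairs $\Lambda(p)>1$ times as often. Convergent pairs and two-edge chains occur at chance level.*
2. *In-degrees divided by $N$ concentrate at $c$. Out-degrees divided by $N$ have the nondegenerate limiting distribution of $\Phi\big((\sqrt p\,u-\theta)/\sqrt{1-p}\big)$.*
3. *In the limiting law, reciprocated synapses are stochastically stronger than unreciprocated ones.*
4. *For $f=1/2$, the limiting fraction $c\Lambda(r)$ of connections that are reciprocated tends to $2\Phi(-1)\approx0.317$ as $c\to0$.*

## IV. Biologically realistic distributions and comparison with experiment

The numbers in this section are numerical evaluations of the formulas above. No proof depends on them.

**Lognormal weights.** Excitatory and inhibitory lognormals have $T_m(z)=\pm e^{\mu_m\pm\sigma_mz}$, so $T_m'^2=\sigma_m^2T_m^2$. We always have $\tau\le s^2$ by (10) below. Hence (4) holds for every $f$ and $\kappa\ge0$ whenever all $\sigma_m\le1$.

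This covers the balanced auditory-cortex parameters used in [5]: $\gamma_E=0.458$, $\sigma_E=0.833$ and $\sigma_I=0.899$. For these, (8) gives $p\approx0.30$ and $r\approx0.47$. The log-strengths of reciprocal synapses then have correlation $0.47$ between cells of the same sign and $-0.47$ between cells of opposite sign. Two synapses on the same axon have correlation $0.30$.

**Sparse excitatory networks.** For $f=1/2$, the connection probability fixes everything else in Theorem 2.

| $c$ | $\alpha$ | $p$ | $r$ | $\Lambda(r)$ |
|---|---|---|---|---|
| $\to1/2$ | 1 | 0.217 | 0.476 | 1.32 |
| 0.25 | 0.340 | 0.081 | 0.640 | 2.25 |
| 0.116 | 0.136 | 0.026 | 0.700 | 4.19 |

The last row uses the connection probability measured in [1], where the observed excess is about 4. No parameter is fitted to that excess, although $f=1/2$ is a modelling choice.

## V. Summary and Discussion

At capacity, the transport map that fixes the weight distribution also fixes the joint law of the synapses. This gives exact, proved forms of the features reported in [7]. It also gives predictions that data could refute: convergent and chain motifs occur at chance level, and reciprocal excitatory–inhibitory strengths are negatively correlated.

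We do not treat distributions that violate (4), loads below capacity, correlated patterns, or constraints that depend on the postsynaptic type. Theorem 1 measures storage by the mean shortfall, whereas Theorem 2 concerns exact margins.

## Appendix

### Preliminaries

Inner products and the norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_4$ of vectors are normalized by the dimension. Fix a neuron $i$, let $n=N-1$, and write

$$(Xw)^\mu=n^{-1/2}\sum_{j\ne i}x_j^\mu w_j,\qquad a=\sqrt{n/P}.$$

Replacing $N$ by $n$ changes nothing in the limit. By (3), $a\omega\to s$. The label vector $\xi=(\xi_i^\mu)_\mu$ is independent of $X$. Constants $C$ depend only on the model parameters. We use the standard fact that $\|X\|_{\rm op}\le C$ w.h.p., for binary or Gaussian inputs.

Let $\ell(w)$ be the mean shortfall of $w$, minimized over the threshold. Both labels occur with positive frequency. So w.h.p. the minimizing threshold is bounded by $C$ whenever $\|w\|\le3$.

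Fix a reference vector with entries bounded by $\log N$ whose empirical distributions converge in $W_2$ to the $q_m$. Let $S$ be the set of its rearrangements within types.

Optimality of $b_*$ and Gaussian integration by parts give

$$\mathbb EY=0,\qquad \mathbb E[zY]=-\tau/s,\qquad \mathbb E[(\kappa\xi-z)Y]=s,\qquad s^2=\tau+\kappa s\,\mathbb E|Y|.\tag{10}$$

Let $\mathcal P(t)=\mathbb E[Y(z,\xi)Y(z_t,\xi)]$ and $\Psi=\mathcal P\circ\mathcal Q$.

**Lemma 1.** *Under (4), the iterates of $\Psi$ from any point of $[0,1]$ converge to 1. System (5) has a unique solution, and it satisfies $p<1$ and $\mathcal Q'(p)\mathbb E[D^2]<1$. Theorem 1(iii) holds.*

*Proof.* By Hermite expansion, $\mathcal Q,\mathcal P,\mathcal P_0$ are power series with nonnegative coefficients. They satisfy $\mathcal Q(1)=\mathcal P(1)=1$, $\mathcal Q'(1)=\mathbb ET_m'^2$ and $\mathcal P'(1)=\tau/s^2$. Also $\mathcal P(0)>0$, because $\xi Y\ge0$.

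Thus $\Psi(t)-t$ is nonincreasing, positive at 0 and zero at 1. By analyticity it is positive on $[0,1)$. This proves the first claim.

The map $\mathcal P_0\circ\mathcal Q$ is convex, nonnegative at 0 and less than 1 at 1. It therefore has exactly one fixed point $p<1$, and its slope there is less than 1. That slope is $\mathcal Q'(p)\mathbb E[D^2]$.

By (10), $\mathcal P_0(t)=0$ only at $t=0$. Hence $p>0$ exactly when $\mathcal Q(0)=\sum_m\gamma_m(\mathbb ET_m)^2>0$. Finally, $\mathbb EB=\mathbb E[xY]$ is a positive multiple of $\mathbb E|Y|$, so $r>0$. ∎

### A. Diagrams and marked trees

Fix a finite set $R$ of neurons and patterns. A *diagram* $\Gamma$ is a finite simple bipartite graph on $R$ and some *free* vertices. Each free vertex is a pattern or a neuron of a specified type, and has at least one edge. Each edge joins a neuron to a pattern and has at least one free end. Define

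$$Z_\Gamma=\prod_{v\ \rm free}n_v^{-1/2}\ \sum_\iota\ \prod_{\{j,\mu\}\in\Gamma}x_{\iota(j)}^{\iota(\mu)} .$$

Here $n_v$ is the number of indices of the kind of $v$. The map $\iota$ fixes $R$ and sends the free vertices injectively to indices of their kind outside $R$. Enlarging $R$ changes $Z_\Gamma$ by $o(1)$ in $L^2$.

The *components* of $\Gamma$ are the connected components of its free part, each taken with its edges to $R$. Isomorphisms fix $R$ pointwise.

**Lemma 2.** *Attach to each isomorphism class of components $\Gamma'$ an independent centered Gaussian of variance $|\mathrm{Aut}\,\Gamma'|$. The variables $Z_\Gamma$ converge jointly, in moments and in law, to the Wick products of the Gaussians of their components. They are independent of the $x_j^\mu$ with $j,\mu\in R$.*

*Proof.* Expand a product of $Z_\Gamma$'s with $K$ free vertices in total. In a term of nonzero mean every edge occurs at least twice. So every index used by a free vertex is used at least twice. Terms in which some index is used three or more times number $O(N^{(K-1)/2})$, and they vanish against the normalization, which has order $N^{-K/2}$.

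In the remaining terms the free vertices are paired across factors. Every edge occurs exactly twice and contributes $\mathbb Ex^2=1$. Paired vertices have the same neighbours, so the pairing matches whole components isomorphically, never within one factor. This is the moment formula for Wick products.

In particular, $Z_\Gamma$ differs by $o(1)$ in $L^2$ from the corresponding Wick polynomial in its components. The components have jointly Gaussian limits, so convergence in law follows. The independence is clear. ∎

A *branch* is a finite rooted tree whose vertices alternate between patterns and typed neurons, with some pattern vertices *marked*. A mark will stand for an edge to the postsynaptic neuron $i$. Give each branch $\beta$ an independent centered Gaussian $\mathsf Z_\beta$ of variance $|\mathrm{Aut}\,\beta|$, and set

$$\mathcal H_{\rm n}=L^2\big(m,(\mathsf Z_\beta)_{\beta\text{ pattern-rooted}}\big),\qquad \mathcal H_{\rm p}=L^2\big(\xi,(\mathsf Z_\beta)_{\beta\text{ neuron-rooted}}\big).$$

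Let $\beta_1,\dots,\beta_d$ be the subtrees at the children of the root of $\beta$. Let $e_\beta$ be the Wick product of $\mathsf Z_{\beta_1},\dots,\mathsf Z_{\beta_d}$, multiplied by

- $\gamma_{m_0}^{-1/2}\mathbf 1\{m=m_0\}$, if the root is a neuron of type $m_0$;
- $x$, if the root is a marked pattern;
- $1$, if the root is an unmarked pattern.

The $e_\beta$ form orthogonal bases of $\mathcal H_{\rm n}$ and $\mathcal H_{\rm p}$, with $\|e_\beta\|^2=|\mathrm{Aut}\,\beta|$. Hence $Ue_\beta=\mathsf Z_\beta$ defines an isometry from each space onto the Gaussian subspace of the other. Let $U^*$ denote its adjoint.

We realize $e_\beta$ in the finite network as follows. Fix the root at a neuron $j$ or a pattern $\mu$, join all marked vertices to $i$, and make all non-root vertices free. Multiply the resulting $Z_\Gamma$ by the same root factor, evaluated at $m(j)$ or $x_i^\mu$. This defines $[w]_{ij}$ and $[y]_i^\mu$ for finite linear combinations $w\in\mathcal H_{\rm n}$ and $y\in\mathcal H_{\rm p}$.

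For fixed $i$, components attached to different roots are not isomorphic. Lemma 2, applied to two roots, therefore gives a law of large numbers. The empirical laws of $(m(j),[w]_{ij})_j$ and $(\xi_i^\mu,[y]_i^\mu)_\mu$ converge in probability, in $W_2$, to the laws of $(m,w)$ and $(\xi,y)$.

**Lemma 3.** *For a finite linear combination $w\in\mathcal H_{\rm n}$,*

$$X[w]_i=[Uw+aU^*w]_i+o(1)$$

*entrywise in $L^2$.*

*Proof.* Take $w=e_\beta$ with root type $m_0$. In $(X[w]_i)^\mu$ the root $j$ becomes a free vertex with the correct normalization, joined to $\mu$. The terms in which no free vertex has index $\mu$ give $[\mathsf Z_\beta]_i^\mu+o(1)$.

Suppose instead that a free pattern vertex $v$ has index $\mu$. Then $v$ becomes fixed and leaves a factor $P^{-1/2}$. If the edge $\{j,v\}$ was already present, use $x^2=1+(\mathbb Ex^3)x$. Each resulting term is $P^{-1/2}$ times a diagram, possibly times $x_i^\mu$, and is negligible unless $j$ has lost its only edge.

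That happens exactly when $v$ is the only child of the root. Summing over the isolated $j$ then gives $(a\gamma_{m_0}^{1/2}+o(1))[e_{\beta_1}]_i^\mu$. On the other hand, $U^*e_\beta=\gamma_{m_0}^{1/2}e_{\beta_1}$ when the root has one child, and $U^*e_\beta=0$ otherwise. ∎

### B. A network at capacity and its joint law

**Proposition 4.** *There is a network $J^*$, with rows in $S$ and thresholds $b_*$, such that the following hold in probability.*

*(a) For each $i$, the empirical law of $(\xi_i^\mu,\Delta_i^\mu)_\mu$ converges in $W_2$ to the law of $(\xi,\max\{\kappa,\xi(z-b_*)\})$.*

*(b) $\varphi(J^*)\to\varphi^\infty$ for every motif statistic.*

*Proof.* **Fixed point.** Put $g^0=Ux$ and $g^{t+1}=UY(UT_m(g^t),\xi)$. These are unit Gaussians in $\mathcal H_{\rm n}$, and

$$\langle g^{t+1},g^{t'+1}\rangle=\Psi(\langle g^t,g^{t'}\rangle).$$

For $t\ge1$ we have $\langle g^0,g^t\rangle=\mathbb E[xY]>0$. So for $t'\ge t$, the inner product $\langle g^t,g^{t'}\rangle$ is at least the $t$-th iterate of $\Psi$ at 0. By Lemma 1 the sequence is Cauchy. The iteration is continuous on unit Gaussians, so the limit $g$ satisfies

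$$w=T_m(g),\qquad h=Uw,\qquad y=Y(h,\xi),\qquad g=Uy.\tag{11}$$

The projection of $w$ on the Gaussian subspace is $\omega g$. Hence $U^*w=\omega y$, and

$$Uw+\alpha^{-1/2}U^*w=h+sy,\qquad \xi(h+sy-b_*)=\max\{\kappa,\xi(h-b_*)\}.$$

Choose finite linear combinations $w_k\to w$. For each $i$, take the element of $S$ that is ordered like $[w_k]_i$ within each type. By the law of large numbers, it lies within $\|w_k-w\|+o(1)$ of $[w_k]_i$. Let $k=k(N)$ grow sufficiently slowly, and call the result $J^*$. Lemma 3 and the bound on $\|X\|_{\rm op}$ give (a).

**Joint law.** Apply Lemma 2 to a finite set of neurons, and then let $k\to\infty$. The weights converge jointly to $T_{m(j)}(G_{ij})$, where $G$ is a centered Gaussian array. The variable $G_{ij}$ is obtained from $g=\sum_\beta g_\beta\mathsf Z_\beta$ by joining the root of each $\beta$ to $j$ and its marks to $i$.

Components belonging to different ordered pairs are isomorphic in exactly two cases.

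- An unmarked branch gives the same component for $(i,j)$ and $(i',j)$.
- A branch with exactly one mark gives, for $(i,j)$, the same component as its *reversal* gives for $(j,i)$. The reversal exchanges the root and the mark.

Indeed, a marked component touches exactly the two neurons $i$ and $j$. It has one edge to $j$, and one edge to $i$ for each mark.

Use subscripts 0 and 1 for the projections on the spans of the $e_\beta$ with zero marks and one mark. These projections commute with $U$. Let $\mathcal R$ denote reversal. For distinct $i,i',j$ we have shown that

$$\mathbb E[G_{ij}G_{i'j}]=\|y_0\|^2,\qquad \mathbb E[G_{ij}G_{ji}]=\langle y_1,\mathcal Ry_1\rangle,\tag{12}$$

and that all other covariances between distinct entries vanish.

**No marks.** This projection is conditional expectation given the unmarked Gaussians, together with $m$ in $\mathcal H_{\rm n}$. From (11),

$$\|w_0\|^2=\mathcal Q(\|y_0\|^2),\qquad \|y_0\|^2=\mathcal P_0(\|w_0\|^2).$$

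So $\|y_0\|^2=p$ and $\|h_0\|^2=\rho$.

**One mark.** This subspace is spanned by products of an unmarked function with a one-mark Gaussian or, in $\mathcal H_{\rm p}$, with $x$. Gaussian integration by parts gives

$$w_1=Ag_1,\qquad y_1=Bx+Dh_1 .$$

Here $A=\mathbb E[T_m'(g)\mid m,g_0]$, so that $\mathbb E[A^2]=\mathcal Q'(p)$. The functions $B$ and $D$ are those of (6), with $h_0$ in place of $\sqrt\rho\,u$. Therefore

$$y_1=Bx+D\,U(A\,Uy_1).\tag{13}$$

A pattern-rooted branch with one mark has a path of $2k$ edges from the root to the mark. Deleting these edges and the mark leaves unmarked branches $\beta^0,\dots,\beta^{2k}$, and

$$e_\beta=e_{\beta^0}\,U\big(e_{\beta^1}\,U(\cdots U(e_{\beta^{2k}}x))\big),\qquad |\mathrm{Aut}\,\beta|=\prod_l|\mathrm{Aut}\,\beta^l| .$$

The one-mark subspace is thus the orthogonal sum over $k$ of alternating tensor products of the two unmarked subspaces. The operator $\mathcal R$ reverses the order of the factors. In this representation (13) reads

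$$y_1=\bigoplus_{k\ge0}(D\otimes A)^{\otimes k}\otimes B .$$

Consequently

$$\langle y_1,\mathcal Ry_1\rangle=\mathbb E[B^2]+\sum_{k\ge1}(\mathbb E[BD])^2(\mathbb E[A^2])^k(\mathbb E[D^2])^{k-1}=r .$$

In particular $r\le\|y_1\|^2\le1-p$, and (12) is the covariance of the array (7). Disjoint sets of neurons are independent in that array. Applying the convergence to two disjoint tuples shows that the variance of $\varphi(J^*)$ vanishes. This proves (b). ∎

### C. Uniqueness of the solution

**Proposition 5.** *For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., any two $\delta$-optimal weight vectors of neuron $i$ are within distance $\varepsilon$.*

A $\delta$-optimal vector is within $\delta+o(1)$ of an element of $S$ whose shortfall is at most $C\delta+o(1)$. It therefore suffices to bound the diameter of

$$S_\delta=\{w\in S:\ell(w)\le\delta\}.$$

We first reduce to Gaussian inputs, keeping the labels unchanged.

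**Lemma 6.** *Let $\mathcal S$ be a nonrandom set of pairs $(w,w')$ with norms at most 3 and entries bounded by $N^{1/7}$. If $\inf_{\mathcal S}[\ell(w)+\ell(w')]\ge\delta$ w.h.p. for Gaussian inputs, then this infimum is at least $\delta/2$ w.h.p. for binary inputs.*

*Proof.* We use Lindeberg's method [17]. Restrict the thresholds to $[-C,C]$. Replace the domain by a fine net inside it, of cardinality $e^{O(N)}$. Replace $(\cdot)_+$ by a uniform approximation with three bounded derivatives.

Finally, replace the minimum of the objective $H$ by $-(\lambda P)^{-1}\log\sum e^{-\lambda PH}$, with $\lambda$ a large constant. W.h.p., in both ensembles, the total error is an arbitrarily small constant.

For $k\le3$, the $k$-th derivative of this quantity in one input $x_j^\mu$ is $O(N^{-1}N^{-5k/14})$. The two ensembles have the same first two moments. Replacing the $O(N^2)$ inputs one at a time therefore changes the mean of a smooth test function by $O(N^{-1/14})$. ∎

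For Gaussian $X$ we use Gordon's theorem [18] in the form given in [19]. For compact sets, continuous $\psi$, and independent standard Gaussian vectors $z,z'$,

$$\mathbb P\Big(\max_w\min_y\big[\langle y,Xw\rangle+\psi(w,y)\big]>t\Big)\le2\,\mathbb P\Big(\max_w\min_y\big[\|w\|\langle z,y\rangle+a\|y\|\langle z',w\rangle+\psi(w,y)\big]\ge t\Big).\tag{14}$$

Define

$$\mathcal Y_\eta=\big\{y:\ \xi^\mu y^\mu\ge0\ \ \forall\mu,\quad \|y\|_4\le1+(\mathbb EY^4)^{1/4},\quad |\langle y,1\rangle|\le\eta\big\}.$$

The shortfall vector $d=(\kappa-\Delta)_+$ satisfies $\langle|y|,d\rangle\le\|y\|_4\|d\|_1^{1/2}\|d\|^{1/2}$. Hence, w.h.p.,

$$\|w\|\le3,\ \ell(w)\le\delta\quad\Longrightarrow\quad\min_{y\in\mathcal Y_\eta}\langle y,Xw-\kappa\xi\rangle\ge-C(\sqrt\delta+\eta).\tag{15}$$

*Proof of Proposition 5.* Apply Lemma 6 to the pairs in $S$ at distance at least $\varepsilon$. This lets us take $X$ Gaussian.

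**Conditioning.** We reveal $X$ on an increasing subspace $V\subset\mathbb R^n$, and its adjoint on an increasing subspace $L\subset\mathbb R^P$. Directions are added one at a time. Each is a unit vector, orthogonal to the earlier ones and determined by the history, which includes $\xi$.

Each query returns a fresh standard Gaussian vector projected off a subspace of bounded dimension, times $a$ for adjoint queries. Complete it to a standard Gaussian vector using independent randomness. This changes it by $o(1)$. These vectors define linear maps $\mathbf h$ on $V$ and $\mathbf g$ on $L$. After boundedly many queries, uniformly over bounded $w$ and $y$,

$$\langle y,Xw\rangle=\langle y,\mathbf h(\Pi_Vw)\rangle+a\langle\mathbf g(\Pi_Ly),w\rangle+\langle y^\perp,X'w^\perp\rangle+o(1).\tag{16}$$

Here $w^\perp=w-\Pi_Vw$ and $y^\perp=y-\Pi_Ly$, and $X'$ is a copy of $X$ independent of the history.

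The completed vectors are independent of one another and of $\xi$. Their joint empirical law therefore converges to the standard Gaussian law, within each type or label class. Any linear combination of them with norm tending to $\sigma$ has empirical law tending to $\mathcal N(0,\sigma^2)$, even if its coefficients depend on the history.

**Induction.** Let $\rho_0=0$, $p_k=\mathcal P(\rho_k)$ and $\rho_{k+1}=\mathcal Q(p_k)$. We construct $V$ and $v_k\in V$, with $\|v_k\|^2\to\rho_k$, such that:

> $(H_k)$ For every $\eta>0$ there is $\delta>0$ such that, w.h.p., $\|\Pi_Vw-v_k\|\le\eta$ for all $w\in S_\delta$.

For $k=0$ take $V=L=\{0\}$. Given $(H_k)$, let $z,z'$ be fresh Gaussian vectors and put

$$h=\mathbf h(v_k)+\sqrt{1-\rho_k}\,z,\qquad y^\circ=Y(h,\xi),\qquad \bar y=\mathbb E_z\,y^\circ .$$

Then $\|\bar y\|^2\to p_k$. Query a direction so that $\bar y\in L$. Put

$$g=\mathbf g(\bar y)+\sqrt{1-p_k}\,z'.$$

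Let $w^\circ\in S$ be ordered like $g$ within types. Set $v_{k+1}=\mathbb E_{z'}w^\circ$ and $V'=V+\mathbb Rv_{k+1}$.

Given the history, $y^\circ-\bar y$ has independent centered coordinates of bounded variance. So $\Pi_Ly^\circ=\bar y+o(1)$.

Since $g$ is empirically standard normal, $w^\circ$ is approximated arbitrarily well by bounded Lipschitz approximations of $T_m$ applied to $g$. The same argument then gives

$$\Pi_{V'}w^\circ=v_{k+1}+o(1),\qquad \|v_{k+1}\|^2\to\rho_{k+1}.$$

We also need stability of the rearrangement inequality. For each $\varepsilon>0$ there is $c_0>0$ such that, w.h.p.,

$$w\in S,\ \ \|w-w^\circ\|\ge\varepsilon/2\quad\Longrightarrow\quad\langle g,w\rangle\le\omega-c_0.\tag{17}$$

To see this, note that the joint empirical laws of $(m,g,w,w^\circ)$ are precompact in $W_2$, because their marginals converge. Any limit with $\mathbb E[gw]\ge\omega$ has $w=T_m(g)=w^\circ$, by uniqueness of the monotone coupling.

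Now consider the following sets, which are determined by the history:

$$\mathcal B=\{w\in S:\ \|\Pi_Vw-v_k\|\le\eta,\ \ \|\Pi_{V'}w-v_{k+1}\|\ge\varepsilon\},$$

$$\mathcal Y=\{y\in\mathcal Y_\eta:\ \|\Pi_Ly-\bar y\|\le\eta\}.$$

On $\mathcal B\times\mathcal Y$, (16) shows that $\langle y,Xw-\kappa\xi\rangle$ equals

$$\langle y^\perp,X'w^\perp\rangle+\langle\bar y+y^\perp,\mathbf h(v_k)-\kappa\xi\rangle+a\langle\mathbf g(\bar y),v_k+w^\perp\rangle+O(\eta)+o(1).$$

Apply (14) conditionally, in the variables $w^\perp,y^\perp$. In the auxiliary problem choose $y=y^\circ$, which belongs to $\mathcal Y$ w.h.p. We have $\|w^\perp\|=\sqrt{1-\rho_k}+O(\sqrt\eta)+o(1)$ and $\|(y^\circ)^\perp\|\to\sqrt{1-p_k}$. The auxiliary objective is therefore

$$\langle y^\circ,h-\kappa\xi\rangle+a\langle g,w\rangle+O(\sqrt\eta)+o(1).$$

By (10), the first term tends to $-s$. Every $w\in\mathcal B$ has $\|w-w^\circ\|\ge\varepsilon-o(1)$. By (17), the objective is at most $-ac_0+O(\sqrt\eta)+o(1)$.

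Choose $\eta$ and then $\delta$ small. Comparison with (15) shows that $S_\delta\cap\mathcal B$ is empty w.h.p. Together with $(H_k)$, this proves $(H_{k+1})$ for $V'$, on which we now reveal $X$.

**Conclusion.** Under $(H_k)$, every $w\in S_\delta$ satisfies

$$\|w-v_k\|^2\le1-\rho_k+2\eta+o(1).$$

By Lemma 1, $\rho_k\to1$. So the diameter of $S_\delta$ can be made arbitrarily small. ∎

*Proof of Theorem 1.* By Markov's inequality, the conclusions of Propositions 4(a) and 5 hold w.h.p. for all but $o(N)$ neurons. Thus $J^*$ is $\delta$-optimal. Moreover, if $\delta$ is small, all but an arbitrarily small fraction of the rows of any $\delta$-optimal network are close to the rows of $J^*$.

The weights of $J^*$ are tight, and $\varphi$ is bounded and uniformly continuous on compact sets. Proposition 4(b) now gives (ii).

A neuron that is $\delta$-optimal at margin $\kappa'>\kappa$ is also $\delta$-optimal at margin $\kappa$. Up to a small error in norm, its stabilities are therefore those of $J^*$ plus $\xi(b_*-b_i)$. This shift is nonpositive for one of the two labels. For each label, a positive fraction of the stabilities of $J^*$ tend to $\kappa$. So the shortfall at $\kappa'$ is bounded below, which completes (i). Part (iii) is in Lemma 1. ∎

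### D. Excitatory networks

*Proof of Theorem 2.* **Parameters.** Given $z>\theta$, the variable $z-\theta$ has density proportional to $e^{-\theta t-t^2/2}$ on $t>0$. Hence $c/\nu^2$ increases continuously and strictly from 1 to $\infty$ as $\theta$ increases from 0.

By (10), $s^2/\tau$ equals 1 at $\kappa=0$, exceeds 1 for $\kappa>0$, and tends to infinity. The first equation in (9) therefore defines a continuous function $\theta(\kappa)$.

Along it, $c/\tau$ starts at $1/(2s_0^2)$. It tends to 0, since $\tau\ge\min(f,1-f)/2$. So (9) has a solution.

Write $\bar w=\mathbb ET$. Then $\omega=c/\nu=\nu+\theta\bar w$ and $\mathbb ET'^2=c/\nu^2$. Thus (9) gives (3), gives equality in (4), and yields

$$a\nu\to\tau/s,\qquad a\theta\bar w\to s-\tau/s.\tag{18}$$

Choose the reference vector nonnegative with mean exactly $\bar w$. Let $w^*$ be row $i$ of $J^*$.

**The margin $\kappa$ is attained.** We use a splitting of Kashin type [20]. W.h.p.,

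$$\|y\|\le C(\|y\|_1+\|X^*y\|_1)\quad\text{for all }y.\tag{19}$$

For a fixed unit vector $y$, the coordinates of $X^*y$ are independent, with variance $a^2$ and bounded fourth moment. The Paley–Zygmund and Hoeffding inequalities give $\|X^*y\|_1\ge2c_1$ with probability at least $1-e^{-c_2N}$, for some $c_1,c_2>0$.

For small $\epsilon$, a net argument gives $\|X^*y\|_1\ge c_1\|y\|$ for all $\epsilon P$-sparse $y$. A general $y$ differs from its $\epsilon P$ largest coordinates by a vector of norm at most $\|y\|_1/\epsilon$. This proves (19).

By duality, every $d\in\mathbb R^P$ can be written as $d=Xv+e$ with $\|v\|_\infty,\|e\|_\infty\le C\|d\|$. Apply this to

$$d=\xi\,(\kappa-\Delta(w^*))_+-\eta\big(X\mathbf 1-\mathrm{clip}(X\mathbf 1)\big),$$

where clipping is at $\pm\eta^{-1/2}$. The first term is $o(1)$ in norm by Proposition 4(a). By the central limit theorem, the squared norm of the second tends to $\eta^2\,\mathbb E(|z|-\eta^{-1/2})_+^2$.

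For small fixed $\eta$, we thus have $C\|d\|\le\eta$ w.h.p. The vector $w^*+\eta\mathbf 1+v$ is then nonnegative and has margin at least $\kappa-\sqrt\eta-\eta$. Rescaling restores the budget, and the cap is respected. Hence the maximal margin is at least $\kappa-o(1)$.

**The weight distribution is forced.** Consider feasible vectors $w$ with $\|w\|\le3$ whose empirical law is at $W_2$ distance at least $\varepsilon$ from the law of $T(z)$. For Gaussian inputs apply (14), choosing $y=Y(z,\xi)$, which lies in $\mathcal Y_\eta$ w.h.p.

Use $w\ge0$, the inequality $z'\le\theta+\nu T(z')$, and (10) and (18). The auxiliary objective is at most

$$-\frac\tau s\big(\|w\|-\langle w,T(z')\rangle\big)+o(1)=-\frac{\tau}{2s\|w\|}\,\big\|w-\|w\|T(z')\big\|^2+o(1).$$

If the last norm were small, comparing means would give $\|w\|\approx1$, and hence $w\approx T(z')$. This is excluded, so the objective is bounded above by a negative constant.

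By (15) and Lemma 6, there is $\delta>0$ such that w.h.p. all these vectors have shortfall at least $\delta$, also for binary inputs.

Now let $w$ be a maximum-margin solution, and put

$$w'=w^*+\min\{1,\|w-w^*\|^{-1}\}\,(w-w^*).$$

This vector is feasible and has norm at most 3. By convexity its shortfall is $o(1)$. Its empirical law therefore converges to that of $T(z)$, and Proposition 5 gives $\|w'-w^*\|\to0$. Hence $\|w-w^*\|\to0$.

Both labels have positive mass at stability $\kappa$. So the threshold tends to $b_*$ and the margin tends to $\kappa$. The motif statistics converge as in Theorem 1.

**Exact zeros.** The limiting stability law has mass $\tau$ at $\kappa$, so at most $(\tau+o(1))P$ pattern constraints are tight. The budget allows only $O(N^{6/7})$ weights at the cap. Counting tight constraints at a vertex shows that at most $\tau P+o(N)=cN+o(N)$ weights are nonzero.

On the other hand, the fraction of weights exceeding $\epsilon$ tends to $\mathbb P(T(z)>\epsilon)$, which tends to $c$ as $\epsilon\to0$. So weights in $(0,\epsilon]$ are negligible in this limit, and the subgraph frequencies converge. ∎

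*Proof of Corollary 3.* Two standard normals of correlation $t$ both exceed $\theta$ with probability $c^2\Lambda(t)$. Indeed, the derivative of this probability in $t$ is their joint density at $(\theta,\theta)$. Together with (7) and Theorem 1(iii), this gives item 1.

The moments of the normalized degrees are frequencies of star subgraphs, which gives item 2. Item 3 holds because $\mathbb P(G_{ji}>\theta\mid G_{ij})$ increases with $G_{ij}$.

For item 4, let $\theta\to\infty$ with $f=1/2$. Then $c/\nu^2\sim\theta^2/2$ and $s^2=\kappa^2+1+o(1)$, so $\kappa^2\sim\theta^2/2$. Averaging $s\,\xi Y(h,\xi)$ over $\xi$ gives $\kappa+\frac12(|h|-\kappa)_+$. Hence $1-\mathbb E[B^2]\sim\kappa^{-2}$.

The function $sY$ is 1-Lipschitz in $h$, so both $p$ and $\mathbb E[D^2]$ are at most $s^{-2}$. It follows that

$$\mathcal Q'(p)\le\nu^{-2}e^{-\theta^2/(1+p)}\to0 .$$

The second term of (6) is therefore $o(\kappa^{-2})$, and $\theta^2(1-r)\to2$.

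Conditionally on $G_{ij}>\theta$, the variable $\theta(G_{ji}-\theta)$ converges in law to $E-2+2z$, with $E$ an independent unit exponential. This is the scaling of Hüsler and Reiss [21]. Finally, $\mathbb P(E+2z>2)=2\Phi(-1)$. ∎
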